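# Deterministic Gaussian Mean Shift in $N^{3/2+o(1)}$ Time in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every iteration of mean shift on $N$ points evaluates $N$ kernel sums. Tree and series methods do this with a guaranteed error, but their worst-case bounds are no better than quadratic in high dimensions. Hashing methods are subquadratic, but randomized. We give a deterministic algorithm that runs Gaussian mean shift from all $N$ data points to termination in $N^{3/2+o(1)}$ arithmetic operations, with a guaranteed error bound on every iteration. It works for every dataset and bandwidth, provided that the dimension and the inverse tolerances are at most $\exp(O(\log^{1/20}N))$, a range that includes all polylogarithmic values. The algorithm bounds the kernel matrix from above by a sparse nonnegative factorization with nearly exact row sums. We prove that the exponent $3/2$ is optimal for such factorizations.

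## 1 Introduction

This paper shows that high-dimensional mean shift (MS) can be made fast without randomness. MS clusters data by moving each point uphill on a kernel density estimate (KDE). With $N$ reference points and $M$ queries, a direct iteration needs $MN$ kernel evaluations.

Wang et al. (2007) proposed two standards for any acceleration of MS. It should be *accurate*, in that its error is guaranteed, and *stable*, in that repeated runs agree. Their dual-tree method meets both. On their 16-dimensional data, however, its Gaussian version was slower than direct summation. Later work obtained subquadratic time in high dimensions by hashing and sampling, with guarantees that hold only with some probability. This leaves a basic question: can a deterministic method compute high-dimensional kernel sums to small relative error in subquadratic time, on arbitrary data?

We answer this question for the Gaussian kernel, when the dimension and the inverse tolerance are at most $\exp(O(\log^{1/20}n))$. Here $n$ bounds $M$, $N$ and the inverse of the smallest normalized density $\mu$ of interest. There are three contributions:

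1. A deterministic algorithm that computes all $M$ kernel sums to small relative error, for densities at least $\mu$, in time $(M+N)\mu^{-1/2}n^{o(1)}$ (Theorem 1). For a batch of queries, this matches the exponent of the original randomized hashing-based estimator. More generally, the cost per query can be made $\mu^{-\rho}$ for any fixed $\rho>0$, at a cost of $\mu^{-1/(4\rho)}$ per reference point, up to factors $n^{o(1)}$.
2. A deterministic $N^{3/2+o(1)}$ bound for a complete run of Gaussian MS started from the data, with an error bound on each iteration (Theorem 2).
3. An unconditional $N^{3/2-o(1)}$ lower bound on the size of the nonnegative factorizations that the algorithm produces (Theorem 3).

To our knowledge, no deterministic bound $N^{2-\Omega(1)}$ was known for these tasks on arbitrary data once the dimension grows faster than $\log N$.

### 1.1 Mean shift

Let $Q,R\subset\mathbb R^D$ be the query and reference sets, with $|Q|=M$ and $|R|=N$. The references have weights $w_r>0$ with total $W$. We measure all lengths in units of the bandwidth, and write $|\cdot|$ for the Euclidean norm. Define

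$$K(q,r)=e^{-|q-r|^2/2},\qquad f(q)=\sum_{r\in R}w_rK(q,r),\qquad m(q)=\frac{1}{f(q)}\sum_{r\in R}w_rK(q,r)\,r .$$

MS repeats $q\leftarrow m(q)$ until the shift is smaller than a threshold $\epsilon$ (Fukunaga & Hostetler, 1975; Cheng, 1995). In clustering, $Q=R$ and $w_r=1$. The normalized density $f(q)/W$ can then be about $1/N$, so the relevant case is $\mu\approx 1/N$.

Running time counts operations on real numbers, including $\exp$, $\ln$, square roots and rounding.

### 1.2 Previous acceleration methods

Dual-tree methods (Gray & Moore, 2001; Wang et al., 2007) and fast Gauss transforms (Greengard & Strain, 1991; Yang et al., 2003) replace groups of interactions by bounds or expansions. Their guarantees deteriorate rapidly with $D$; see Alman et al. (2020). Global polynomial expansions apply in logarithmic dimension when the squared diameter of the data is small compared with $\log N$ (Aggarwal & Alman, 2022). Kernel herding (Chen et al., 2010) is deterministic and dimension-free, but its error is additive and gives no saving at $\mu=1/N$.

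Georgescu et al. (2003) accelerated MS by locality-sensitive hashing. Charikar and Siminelakis (2017) proved that a randomized hashing-based estimator achieves relative error with query cost about $\mu^{-1/2}$. Charikar et al. (2020) lowered this to $\mu^{-0.173}$. For $M=N$, that randomized bound is smaller than ours.

For neighbor search, there are hashing schemes without false negatives (Pagh, 2016; Ahle, 2017) and deterministic subquadratic algorithms (Karppa et al., 2016; Alman et al., 2020). A search algorithm can inspect a false collision and discard it. A summation algorithm combines many pairs without inspecting them, so false collisions change its answer.

We borrow several tools. The identity behind Lemma 1 is that of positive random features (Choromanski et al., 2021). Thresholding and multiplying features comes from locality-sensitive filtering (Becker et al., 2016; Andoni et al., 2017), and the use of several inner product scales resembles Charikar and Siminelakis (2019). Removing dense clusters and recentering them comes from data-dependent hashing (Andoni & Razenshteyn, 2015). The new ingredients are the derandomization in Lemmas 2 and 3, and the accounting that charges the number of features to the decrease in kernel mass.

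## 2 Majorant-based mean shift

**Sketches and majorants.** A *sketch* is a function
$$Y(x,y)=\sum_z\phi_z(x)\psi_z(y),\qquad \phi_z,\psi_z\ge0,$$
with finitely many features $z$. The *list* of $x$ consists of the features with $\phi_z(x)>0$, and the list of $y$ is defined in the same way. On $Q\times R$, the *size* of a sketch is the total length of all lists. All the *row sums* $\sum_r w_rY(q,r)$ can be computed in time linear in the size. Sums and products of sketches are sketches, and their list lengths add and multiply, respectively.

A *majorant* of a kernel $H$ is a sketch with $Y\ge H$ on $Q\times R$. It is *$\xi$-tight* if each row sum is at most $1+\xi$ times that of $H$. The finite-difference upper bounds of a dual-tree method form a majorant, with one constant feature for each pruned pair of nodes.

Finding a small tight majorant raises three questions. 1) How can a sparse sketch be made never to underestimate? 2) How can overestimates be removed without examining all pairs? 3) How can the total size be controlled on arbitrary data? We take them in order.

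### 2.1 Deterministic kernel summation

**Fixing the parameters.** Fix constants $\rho>0$ and $C_0>0$, on which all implied constants may depend. Let $n$ be sufficiently large, let $\tau,\mu\in(0,1]$, and assume

$$M,\ N,\ 1/\mu\le n,\qquad \ln D,\ \ln(1/\tau)\le C_0(\ln n)^{1/20}. \tag{1}$$

Set

$$\ell=\lceil(\ln n)^{1/20}\rceil,\quad \eta=e^{-\ell^3},\quad \Delta=\ell^5,\quad u=\ell^6,\quad d=u^3=\ell^{18},\quad \gamma=\ell^{-1/3}.$$

Also put $\alpha^2=u/(2\rho)$ and $\beta^2=2\rho u$, so that $\alpha\beta=u$. In Lemmas 1 and 2, $x$ and $y$ range over all vectors of $\mathbb R^D$ with $|x|\le\alpha$ and $|y|\le\beta$. Probabilities denote uniform averages over finite sets. The algorithm draws no random bits.

We use the following theorem of Nisan (1992). For every length $k$, width $v$ and error $\varepsilon$, there is a map $\{0,1\}^s\to\{\pm1\}^k$ with $s=O(\log k\cdot\log(kv/\varepsilon))$, computable in time $\mathrm{poly}(k,s)$. Every branching program of width $v$ that reads its $k$ inputs once, in order, accepts the image of a uniform seed and a uniform string with probabilities differing by at most $\varepsilon$.

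**Building the sketches.** We start with a sketch that is accurate for most seeds.

**Lemma 1.** *There are an explicit abelian group $\Gamma$ with $\ln|\Gamma|=O(\ell^9)$ and sketches $S_g$, $g\in\Gamma$, such that for all $x,y$:*

*(a) $\mathbb E_g S_g(x,y)\le(1+\eta)e^{\langle x,y\rangle}$;*

*(b) $\Pr_g[S_g(x,y)<(1-\eta)e^{\langle x,y\rangle}]\le\eta$;*

*(c) for every $g$, the lists of $x$ and $y$ have lengths at most $e^{\rho u+11\Delta}$ and $e^{u/(4\rho)+11\Delta}$, and can be computed in time $e^{O(\ell^9)}$.*

**Proof:** Append two coordinates, one used by $x$ and one by $y$, to make $|x|=\alpha$ and $|y|=\beta$. Repeat every coordinate $k=\lceil\eta^{-3}\rceil$ times and divide by $\sqrt k$. The dimension is now $D'=e^{O(\ell^3)}$, and the inner product is unchanged. Round each coordinate toward zero to a multiple of $\eta^3/D'$. This changes the squared norms and the inner product by $O(\eta^2)$. It therefore suffices to prove (a) and (b) for the rounded vectors with $O(\eta^2)$ in place of $\eta$. Write $c=\langle x,y\rangle$, so $|c|\le u$.

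For uniform $\zeta\in\{\pm1\}^{D'}$, let
$$U=\langle\zeta,x\rangle-|x|^2,\quad V=\langle\zeta,y\rangle-|y|^2,\quad A=e^{U+|x|^2/2},\quad A'=e^{V+|y|^2/2}.$$
We have $e^{v^2/2-v^4/12}\le\cosh v\le e^{v^2/2}$ and $\sum_i(x_i+y_i)^4\le(\alpha+\beta)^4/k$. Hence $\mathbb EA\le 1$, $\mathbb EA'\le1$, and
$$(1-O(\eta^2))e^c\le\mathbb E[AA']\le e^c,\qquad \mathbb E[AA'e^{\theta(U-c)}]\le e^{c+\theta^2\alpha^2/2}\quad(\theta\in\mathbb R).$$
Taking $\theta=\pm\Delta/\alpha^2$ shows that the event $|U-c|>\Delta$ contributes at most $2e^{c-\Delta^2/(2\alpha^2)}=O(\eta^2)e^c$ to $\mathbb E[AA']$. The event $|V-c|>\Delta$ is bounded in the same way.

For each of the $O(\ell)$ multiples $t$ of $\Delta$ with $|t|\le u+2\Delta$, define
$$A_t=A\,\mathbf 1[t\le U<t+\Delta],\qquad A'_t=A'\,\mathbf 1[|V-t|\le3\Delta],\qquad n_t=\big\lceil e^{(\alpha^2+\beta^2)/2+t+7\Delta}\big\rceil .$$
Call $t$ *relevant* if $|t-c|\le2\Delta$. There are at most five relevant values. If $U$ and $V$ are both within $\Delta$ of $c$, then $A_tA'_t=AA'$ for some relevant $t$. Thus

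$$\sum_t\mathbb E[A_tA_t']\le e^c,\qquad \sum_{t\text{ relevant}}\mathbb E[A_tA_t']\ge(1-O(\eta^2))e^c. \tag{2}$$

Markov's inequality, applied to $A$ and $A'$, gives

$$n_t\Pr[A_t\ne0]=O(e^{\beta^2/2+7\Delta}),\qquad n_t\Pr[A'_t\ne0]=O(e^{\alpha^2/2+10\Delta}). \tag{3}$$

For relevant $t$ we also have the pointwise bound

$$A_tA'_t/n_t\le e^{t-3\Delta}\le e^{c-\Delta}. \tag{4}$$

Because of the rounding, a branching program of width $e^{O(\ell^3)}$ computes $(U,V)$ from $\zeta$. Apply Nisan's generator with error $e^{-Cu}$, for a large constant $C$. Its seed length is $s=O(\ell^9)$, and the law of $(U,V)$ changes by at most $e^{-Cu}$ in total variation. The variables in (2) and (3) are bounded by $e^{O(u)}$, and the right-hand sides are at least $e^{-O(u)}$. So these estimates survive up to factors $1+O(\eta^2)$.

Enlarge $s$ if necessary so that $2^s\ge\max_t n_t$. Identify seeds with the field $\mathbb F_{2^s}$, enumerated as $v_1,v_2,\dots$, and let $\Gamma=(\mathbb F_{2^s}^2,+)$. For $g=(g_0,g_1)$, let $\zeta_j$ be the output on the seed $g_0+v_jg_1$. These vectors are pairwise independent. Define
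$$S_g(x,y)=\sum_t\frac1{n_t}\sum_{j\le n_t}A_t(\zeta_j)A'_t(\zeta_j).$$
This is a sketch with features $(t,j)$, and (2) gives (a). By (4), each relevant inner average has variance at most $2e^{2c-\Delta}$. By Chebyshev's inequality, it deviates from its mean by more than $\eta^2e^c$ with probability at most $\eta^2$. Together with (2), this gives (b).

Finally, erase any list that is longer than (c) allows. This only decreases $S_g$. By (3) and Markov's inequality, it happens with probability $O(\ell e^{-\Delta})\le\eta^2$, so (b) survives. $\square$

The next lemma removes all underestimates. It enumerates $\Gamma$ once for a product of $u$ sketches, which makes the cost of enumeration negligible. Translating the seed separately in each factor keeps the mean correct.

**Lemma 2.** *Let $\Omega=\Gamma^u$ and $\eta'=4u\eta$. There are sketches $Y_\omega$, $\omega\in\Omega$, such that for all $x,y$,*
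$$Y_\omega(x,y)\ge e^{u\langle x,y\rangle}\ \text{ for every }\omega,\qquad \mathbb E_\omega Y_\omega(x,y)\le(1+\eta')e^{u\langle x,y\rangle}.$$
*Their list lengths are at most $e^{\rho u^2+O(\ell^{11})}$ and $e^{u^2/(4\rho)+O(\ell^{11})}$, and $\ln|\Omega|=O(\ell^{15})$.*

**Proof:** For $\omega=(g_1,\dots,g_u)$, put
$$Y_\omega=(1-2u\eta)^{-1}\,\mathbb E_{g\in\Gamma}\prod_{i=1}^uS_{g+g_i}.$$
Fix $\omega,x,y$. Each $g+g_i$ is uniform. By Lemma 1(b), for at least a fraction $1-u\eta$ of the $g$, every factor is at least $(1-\eta)e^{\langle x,y\rangle}$. This proves the lower bound.

Now fix $g$ and average over $\omega$. The factors become independent, so Lemma 1(a) gives the upper bound. The list lengths are at most $|\Gamma|$ times the $u$-th powers of those in Lemma 1(c). $\square$

**Choosing the seeds.** A product of $u$ sketches from Lemma 2 has too many seeds to enumerate. The method of conditional expectations does not apply directly, because the conditional expectations are themselves high-dimensional kernel sums. We use local search instead. Since no factor underestimates, a row sum that cannot be improved by changing one seed is already nearly exact.

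**Lemma 3.** *Suppose $|q-o|\le a$ on $Q$, $|r-o|\le b$ on $R$, and $\theta ab\le d$, where $a,b,\theta>0$. Let $H$ be any positive kernel, let $\sqrt\eta\le\xi\le1$, and put $\xi'=\xi/(16u^2)$.*

*A $\xi$-tight majorant of $K^\theta H$ can be computed deterministically from $\xi'$-tight majorants of $H$ on subproblems $(Q',R',w')$ with $Q'\subseteq Q$ and $R'\subseteq R$. Each query belongs to at most $e^{\rho d+O(\ell^{17})}$ subproblems, and each reference to at most $e^{d/(4\rho)+O(\ell^{17})}$. The output size is at most the total size of the answers. The additional time is $(|Q|+|R|)e^{O(d)}$ plus a term linear in that total size.*

**Proof:** Put
$$x_q=\frac{\alpha(q-o)}a,\qquad y_r=\frac{\theta a(r-o)}{\alpha u^2},\qquad p(v)=e^{-\theta|v-o|^2/2}.$$
Then $|x_q|\le\alpha$, $|y_r|\le\beta$, and $K^\theta(q,r)=p(q)p(r)e^{u^2\langle x_q,y_r\rangle}$.

For $\bar\omega=(\omega_1,\dots,\omega_u)\in\Omega^u$, write $\prod_iY_{\omega_i}=\sum_z\phi_z\psi_z$, and define
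$$F_q=\sum_rw_rK^\theta(q,r)H(q,r),\qquad \Phi_q(\bar\omega)=\sum_rw_r\,p(q)p(r)H(q,r)\prod_{i=1}^uY_{\omega_i}(x_q,y_r).$$
Lemma 2 implies $1\le Y_\omega/e^{u\langle x,y\rangle}\le2|\Omega|$. Hence

$$0\le\ln(\Phi_q/F_q)\le\Lambda:=u\ln(2|\Omega|). \tag{5}$$

*Evaluating a seed.* For each feature $z$, form the subproblem consisting of the queries and references whose lists contain $z$, with weights $w_rp(r)\psi_z(y_r)$. Skip it if either side is empty. Let $Y^z$ be the answer, extended by zero. Then
$$p(q)p(r)\sum_z\phi_z(x_q)\psi_z(y_r)Y^z(q,r)$$
is a majorant of $K^\theta H$. Its row sums satisfy $\Phi_q\le\hat\Phi_q\le(1+\xi')\Phi_q$.

*Certifying a row.* Let $\Phi_q^{(i)}$ be the average of $\Phi_q$ over all replacements of $\omega_i$, and put $\delta_{q,i}=\ln(\Phi_q/\Phi_q^{(i)})$. Let $\pi$ be the probability distribution on $R$ proportional to the summands of $\Phi_q$, and let
$$X_i(r)=\frac{e^{u\langle x_q,y_r\rangle}}{Y_{\omega_i}(x_q,y_r)}\in(0,1].$$
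Lemma 2 gives $\Phi_q^{(i)}\le(1+\eta')\Phi_q\,\mathbb E_\pi X_i$. It follows that
$$\delta_{q,i}\ge-\eta',\qquad \mathbb E_\pi X_i\ge1-\delta_{q,i}-\eta'.$$
Since $\prod_iX_i\ge1-\sum_i(1-X_i)$,

$$\frac{F_q}{\Phi_q}=\mathbb E_\pi\prod_iX_i\ge1-\sum_i(\delta_{q,i}+\eta'). \tag{6}$$

*The search.* Put $\delta=\xi/(4u)=4u\xi'$, and note that $u\eta'\le\xi'$. Start from any $\bar\omega$, with all queries active. In each round, evaluate $\bar\omega$ and all its $u|\Omega|$ single-coordinate replacements. This estimates every $\delta_{q,i}$ to within $\xi'$.

If all $u$ estimates for an active query are at most $\delta$, retire it and keep its row of the majorant for $\bar\omega$. By (6), that row has sum
$$\hat\Phi_q\le\frac{1+\xi'}{1-\xi/3}F_q\le(1+\xi)F_q .$$
If active queries remain, move to the replacement that minimizes the sum of $\ln\hat\Phi_q$ over them.

Every remaining query has $\sum_i\delta_{q,i}\ge\delta-\xi'-u\eta'\ge\delta/2$. So for some $i$, the average of $\delta_{q,i}$ over the active queries is at least $2\xi'$. By concavity of the logarithm, some replacement of $\omega_i$ lowers the average of $\ln\Phi_q$ by at least $2\xi'$. The chosen replacement therefore lowers it by at least $\xi'$.

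Let $\Psi$ be the sum of $\ln(\Phi_q/F_q)$ over the active queries. By (5), retirement does not increase $\Psi$, and each move multiplies it by at most $1-\xi'/\Lambda$. Initially $\Psi\le n\Lambda$, and $\Psi\ge\xi'$ before any move. There are thus at most
$$2+(\Lambda/\xi')\ln(n\Lambda/\xi')=e^{O(\ell^3)}$$
rounds, and $e^{O(\ell^{15})}$ evaluations. Multiplying by the $u$-th powers of the list lengths in Lemma 2 gives the stated bounds. $\square$

When $H=1$, each subproblem is answered by the constant sketch $1$. We call this case $\mathrm{Direct}(\theta,\xi)$. Whenever $\theta ab\le d$, it returns a $\xi$-tight majorant of $K^\theta$ in time $(|Q|+|R|)e^{O(d)}$.

**Specifying the recursion.** Lemma 3 peels a factor $K^\theta$ off the kernel, at the price of about $e^{\rho d}$ copies of each query. We recurse only after making sure that this factor reduces the kernel mass by about $e^{-d}$. If a query violates this condition, it reveals a heavy cluster of smaller radius, which we treat separately.

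Algorithm 1 takes references in the ball of radius $b$ about $o$, an exponent $0<\lambda\le1$, a budget $B$ and a tolerance $\xi$. Within a call, $W$ is the total weight of that call's references. The call must return a sketch $Y$ with

$$Y\ge K^\lambda,\qquad \sum_rw_rY(q,r)\le(1+\xi)\sum_rw_rK^\lambda(q,r)+e^{-B}W\quad\text{for all }q\in Q. \tag{7}$$

---

**Algorithm 1** $\mathrm{Majorant}(Q,R,w,o,b,\lambda,B,\xi)$

1. If $B\le0$, return the constant $1$.
2. Give each query with $|q-o|>b+\sqrt{2B/\lambda}$ the constant row $e^{-B}$, and set it aside.
3. If $\lambda b^2\le1$, apply $\mathrm{Direct}(\lambda,\xi)$ to the remaining queries and go to step 5.
4. For each $\sigma=(1+\gamma/2)^jb^2$, $j\ge1$, let
$$Q_\sigma=\{q:\ \sigma/(1+\gamma/2)\le|q-o|^2+b^2<\sigma\},\qquad \theta=2d/\sigma .$$
Skip empty classes. If $\theta\ge\lambda$, apply $\mathrm{Direct}(\lambda,\xi)$ to $Q_\sigma\times R$. Otherwise set $R_0=R$ and do the following.

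   (a) *Carve.* While $\mathrm{Direct}(\theta,1)$ on $Q_\sigma\times R_0$ has a row $q$ with sum above $4e^{-(1-\gamma)d}W$, remove $C=\{r\in R_0:|q-r|^2\le(1-\gamma)\sigma\}$ from $R_0$ and call
   $$\mathrm{Majorant}\big(Q_\sigma,\ C,\ w,\ o+\tfrac\gamma4(q-o),\ b\sqrt{1-\gamma^2/8},\ \lambda,\ B+1,\ \xi\big).$$

   (b) *Peel.* If $R_0\neq\emptyset$, put $B'=B-(1-\gamma)d+4$ and apply Lemma 3 to $Q_\sigma\times R_0$ with $H=K^{\lambda-\theta}+e^{-B'}$. Answer each subproblem by
   $$e^{-B'}+\mathrm{Majorant}\big(Q',\ R',\ w',\ o,\ b,\ \lambda-\theta,\ B-(1-2\gamma)d,\ \xi'\big).$$
5. Return the sum of the pieces, each extended by zero.

---

**Theorem 1.** *Under assumption (1), a deterministic algorithm computes a majorant of $K$ whose row sums satisfy*
$$f(q)\le\hat f(q)\le(1+\tau)f(q)+\tau\mu W\qquad\text{for every }q\in Q.$$
*Its running time, and the size of the majorant, are at most*
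$$\big(M\mu^{-\rho}+N\mu^{-1/(4\rho)}\big)\exp\!\big(O((\ln n)^{59/60})\big).$$
*In particular, $\rho=1/2$ gives time $(M+N)\mu^{-1/2}n^{o(1)}$, with relative error at most $2\tau$ wherever $f(q)\ge\mu W$.*

**Proof:** *Reducing the radius.* Let
$$B_0=\ln(4/(\tau\mu)),\qquad \delta_0=\sqrt{2B_0},\qquad P=\lceil4D/\tau\rceil.$$
For $j=0,\dots,P-1$, take the grid whose walls lie at $\delta_0(j+P\mathbb Z)$ in every coordinate. Two points at distance less than $\delta_0$ are separated in a given coordinate by at most one grid. They therefore share a cell in at least $P-D$ grids.

Run Algorithm 1 in every cell that contains both queries and references, with $\lambda=1$, $B=B_0$, $\xi=\tau/4$ and radius $b_0=P\delta_0\sqrt D=e^{O(\ell)}$. Add the answers, divide by $P-D$, and add the constant $e^{-B_0}$. Suppose (7) holds. Then the result majorizes $K$, because $K\le e^{-B_0}$ at distances of at least $\delta_0$. Its row sums are at most
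$$e^{-B_0}W+\frac{(1+\tau/4)f(q)+e^{-B_0}W}{1-\tau/4}\le(1+\tau)f(q)+\tau\mu W.$$

*Depth.* A carve occurs only when $b>1$, and it multiplies $b^2$ by $1-\gamma^2/8$. A path in the recursion therefore has at most $J=O(\ell/\gamma^2)=O(\ell^{5/3})$ carves. Each carve adds $1$ to $B$, and each peel subtracts $(1-2\gamma)d$. So the number of peels on a path is at most
$$S=\frac{B_0+J}{(1-2\gamma)d}+1=O(\ell^2),\qquad\text{and}\qquad dS\le\ln(1/\mu)+O(\gamma\ell^{20}). \tag{8}$$
In every call, $B\le2\ell^{20}$ and $\xi\ge(\tau/4)(16u^2)^{-S}\ge\sqrt\eta$.

*Correctness.* We prove (7) by induction from the leaves. Steps 1 and 2 are immediate.

In step 3, take $a=b+\sqrt{2B/\lambda}$. Then $\lambda ab\le1+\sqrt{2B}\le d$. In step 4, take $a=\sqrt{\sigma-b^2}$. Then $\theta ab\le\theta\sigma/2=d$. All uses of Lemma 3 are therefore valid. After step 2, the ratio $(|q-o|^2+b^2)/b^2$ in step 4 is $O(\ell^{20})$, so there are at most $\ell$ nonempty classes.

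Consider a cluster $C$ carved by a query $q$. Put $\chi=\gamma/4$ and $o'=o+\chi(q-o)$. For $r\in C$,
$$|r-q|^2\le(1-\gamma)\sigma\le(1-2\chi)(|q-o|^2+b^2).$$
Consequently,
$$|r-o'|^2=(1-\chi)|r-o|^2+\chi|r-q|^2-\chi(1-\chi)|q-o|^2\le(1-2\chi^2)b^2 .$$
So $C$ lies in the ball passed to the recursive call.

Write $f_\theta(q)=\sum_{r\in R_0}w_rK^\theta(q,r)$. The test in step 4(a) returns a value between $f_\theta(q)$ and $2f_\theta(q)$. A carving query thus has $f_\theta(q)>2e^{-(1-\gamma)d}W$. On $R_0\setminus C$ we have $K^\theta(q,r)\le e^{-(1-\gamma)d}$, so $C$ has weight at least $e^{-d}W$. Each class therefore produces at most $e^d$ clusters. When carving ends,

$$f_\theta(q)\le4e^{-(1-\gamma)d}W\qquad\text{for all }q\in Q_\sigma. \tag{9}$$

In step 4(b), the additive error per unit weight in a recursive answer is $e^{-B'}e^{4-\gamma d}\le\xi'e^{-B'}$. After $e^{-B'}$ is added, that answer is a $\xi'$-tight majorant of $H$. Lemma 3 then returns a majorant of $K^\theta H\ge K^\lambda$. By (9), its row sums are at most
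$$(1+\xi)\Big(\sum_{r\in R_0}w_rK^\lambda(q,r)+e^{-B'}f_\theta(q)\Big)\le(1+\xi)\sum_{r\in R_0}w_rK^\lambda(q,r)+8e^{-4}e^{-B}W .$$
The clusters of a class are disjoint, so their additive errors total at most $e^{-1}e^{-B}W$. Since $8e^{-4}+e^{-1}<1$, (7) follows.

*Running time.* In one call, a query passes to at most $e^d$ children by carving and at most $e^{\rho d+O(\ell^{17})}$ children by peeling. There are at most $2^{J+S+1}$ possible sequences of these two operations. By (8), the number of calls that contain a given query is at most
$$P\,2^{J+S+1}e^{dJ}e^{(\rho d+O(\ell^{17}))S}\le\mu^{-\rho}e^{O(\gamma\ell^{20})}.$$
A reference passes to at most $\ell$ children by carving and at most $e^{d/(4\rho)+O(\ell^{17})}$ by peeling. It therefore belongs to at most $\mu^{-1/(4\rho)}e^{O(\gamma\ell^{20})}$ calls.

The local work in a call, including the carving tests, is $e^{O(d)}$ per point. Passing sketches upward and computing their row sums costs a further factor $O(J+S)$. Finally, $\gamma\ell^{20}=O((\ln n)^{59/60})$. $\square$

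### 2.2 From kernel sums to mean shift

The numerator of $m(q)$ is a signed vector. We avoid signed sums by recovering $m$ from differences of $\ln f$.

**Theorem 2.** *Let $R\subset\mathbb R^D$ consist of $N$ points of unit weight. Let $0<\tau\le\epsilon/4\le1$, and suppose that $D$ and $1/\tau$ are at most $\exp(O((\ln N)^{1/20}))$. A deterministic algorithm runs approximate Gaussian MS from all $N$ points in total time $N^{3/2+o(1)}$, with the following guarantees.*

*(a) Every computed mean satisfies $|\hat m(q)-m(q)|\le\tau$.*

*(b) Each point makes at most $4\epsilon^{-2}\ln N$ moves, and every move increases the exact density.*

*(c) Each final position satisfies $|m(q)-q|<\epsilon+\tau$.*

**Proof:** Let $L=\ln N$, $E(q)=\ln(N/f(q))$ and $\pi_q(r)=K(q,r)/f(q)$. Then
$$\nabla\ln f(q)=m(q)-q,\qquad \nabla^2\ln f(q)=\mathrm{Cov}_{\pi_q}(r)-I.$$
Since $\mathbb E_{\pi_q}e^{|r-q|^2/2}=e^{E(q)}$, Jensen's inequality gives $\mathbb E_{\pi_q}|r-q|^2\le2E(q)$. Hence $|\nabla E|\le\sqrt{2E}$, and $\sqrt{2E+1}$ is 1-Lipschitz. If $f(q)\ge1$ and $N$ is large, it follows that $E\le L+3\sqrt L$ and $\|\nabla^2\ln f\|\le3L$ throughout the unit ball about $q$.

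Put
$$\nu=\frac{\tau}{3L\sqrt D},\qquad \tau'=\frac{\tau\nu}{4\sqrt D},\qquad \mu=e^{-L-3\sqrt L}.$$
Apply Theorem 1 with $\rho=1/2$, $n=N^2$ and tolerance $\tau'$ to the current queries $q$ and to all points $q+\nu e_i$, where $e_i$ are the coordinate vectors. This takes time $N^{3/2+o(1)}$. Define
$$\hat m_i(q)=q_i+\frac{\ln\hat f(q+\nu e_i)-\ln\hat f(q)}{\nu}.$$
When $f(q)\ge1$, each coordinate has error at most $3L\nu/2+2\tau'/\nu=\tau/\sqrt D$.

Move $q$ to $\hat m(q)$ if $|\hat m(q)-q|\ge\epsilon$, and stop it otherwise. For each move, Jensen's inequality gives
$$\ln\frac{f(\hat m(q))}{f(q)}\ge\frac{|m(q)-q|^2-|m(q)-\hat m(q)|^2}{2}\ge\frac{\epsilon^2}{4}.$$
Initially $f(q)\ge1$, so this condition persists and (a) holds throughout. Since $f\le N$, we obtain (b), and the number of iterations is $N^{o(1)}$. The stopping rule gives (c). $\square$

Whenever $\|m(q)\|_1\ge1$, part (a) also gives the relative $L_1$ bound used by Wang et al. (2007), with tolerance $\tau\sqrt D$.

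## 3 Optimality and discussions

**The exponent is optimal for majorants.** Suppose $M=N$, the weights are $1$, and $f\ge1/2$ on $Q$. Take $\mu=1/(2N)$ and $\tau=1/(2\ln N)$ in Theorem 1. In polylogarithmic dimension, this yields a $(1/\ln N)$-tight majorant of size $N^{3/2+o(1)}$. No construction can improve the exponent, even with randomness and unlimited time.

**Theorem 3.** *Fix $0<\varepsilon<1/4$. For all large $N$, there are sets $Q,R$ of $N$ points each, in dimension $\lceil\ln^2N\rceil$, with unit weights and $f\ge1/2$ on $Q$, such that every $(1/\ln N)$-tight majorant of $K$ has size greater than $N^{3/2-2\varepsilon}$.*

**Proof:** Let $L=\ln N$ and $D=\lceil L^2\rceil$. Choose all points independently and uniformly from $\{\pm\sqrt{L/D}\}^D$. Writing $X=\langle q,r\rangle$, we have $K=e^X/N$. Unmarked sums below run over $Q\times R$, and $Z=\sum K$. Four properties hold with probability $1-o(1)$.

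(i) *All pairs have $|X|\le3\sqrt L$.* This follows from Hoeffding's inequality and a union bound.

(ii) *$Z=(\sqrt e+o(1))N$ and $\sum KX=(1+o(1))Z$.* Indeed, $\mathbb Ee^X=\cosh(L/D)^D$ and $\mathbb E[Xe^X]=L\tanh(L/D)\,\mathbb Ee^X$ both tend to $\sqrt e$. The inner products are pairwise independent, and $e^X$ and $Xe^X$ have bounded variances. Chebyshev's inequality applies.

(iii) *$f\ge1/2$ on $Q$.* The mean $\bar r$ of $R$ has $\mathbb E|\bar r|^2=L/N$, so $|\bar r|\le N^{-1/4}$ with high probability. Jensen's inequality gives $f(q)\ge e^{\langle q,\bar r\rangle}=1-o(1)$.

(iv) *Every subset of $Q$ or $R$ with $k\ge N^{1/2+\varepsilon}$ points has a mean of squared norm at most $1-\varepsilon$.* Let $T$ be the sum of a fixed subset, multiplied by $\sqrt{D/(kL)}$. Then $\mathbb Ee^{\langle v,T\rangle}\le e^{|v|^2/2}$ for every $v$. Integrating over $v\sim\mathcal N(0,(1-\varepsilon)I)$ gives $\mathbb Ee^{(1-\varepsilon)|T|^2/2}\le\varepsilon^{-D/2}$. Failure implies $|T|^2>(1-\varepsilon)kL$, so its probability is at most $\varepsilon^{-D/2}e^{-(1-\varepsilon)^2kL/2}$. Each set has at most $e^{k((1/2-\varepsilon)L+1)}$ subsets of size $k$. The total failure probability is at most
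$$2\varepsilon^{-D/2}\sum_{k\ge N^{1/2+\varepsilon}}e^{-k(\varepsilon^2L/2-1)}=o(1).$$

Fix sets with these properties. Suppose $Y$ is a $(1/L)$-tight majorant of size at most $N^{3/2-2\varepsilon}$. Then $Y\ge K$ and $\sum(Y-K)\le Z/L$. By (i) and (ii),

$$\sum YX=(1+o(1))Z. \tag{10}$$

Use level sets to write each $\phi_z\psi_z$ as a nonnegative combination of indicators of rectangles $\{\phi_z>s\}\times\{\psi_z>t\}$, with $s,t\ge0$. Call a rectangle *thin* if one side has fewer than $N^{1/2+\varepsilon}$ points.

Level sets are nested. The thin rectangles of feature $z$ therefore cover at most $N^{1/2+\varepsilon}(|\mathrm{supp}\,\phi_z|+|\mathrm{supp}\,\psi_z|)$ pairs. All thin rectangles together cover at most $N^{2-\varepsilon}$ pairs. The mass of $Y$ on these pairs is at most
$$N^{1-\varepsilon}e^{3\sqrt L}+Z/L\le2Z/L.$$
By (i), thin rectangles contribute $o(Z)$ to $\sum YX$.

On any other rectangle, the average of $X$ is the inner product of the means of its two sides. By (iv), this is at most $1-\varepsilon$. Hence $\sum YX\le(1-\varepsilon+o(1))Z$, contradicting (10). $\square$

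**Other kernels.** Theorem 1 extends to scale mixtures $\int K^\lambda\,d\nu(\lambda)$ with $\nu$ a probability measure, such as the exponential, Matérn and Cauchy kernels. Assume that the $\nu$-masses of intervals are available and that all nonzero distances lie in $[1/n,n]$.

Round each $\lambda$ down to the set consisting of $0$ and a geometric progression of ratio $1+\tau/B_0$, running from $\tau n^{-2}$ to just beyond $2B_0n^2$. This set has $e^{O(\ell)}$ elements. The rounded value $\lambda'$ satisfies
$$K^\lambda\le K^{\lambda'}\le e^{\tau}K^\lambda+e^{-B_0}.$$
Indeed, for each pair, either $\lambda'|q-r|^2/2\ge B_0$ or $(\lambda-\lambda')|q-r|^2/2\le\tau$. It remains to combine the majorants for these bandwidths and rescale $\tau$ by a constant. Kernels of finite support, including the Epanechnikov kernel, are not covered.

**Scope of the results.** The bounds are asymptotic. The $n^{o(1)}$ factor is large, and we make no claim of practical speed. As with the method of Wang et al. (2007), the tolerance applies to each iteration, so the computed trajectory need not end at the same mode as the exact one. Theorem 3 limits the size of majorants; it is not a time lower bound for arbitrary algorithms.

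## 4 Conclusions

In polylogarithmic dimension and with inverse-polylogarithmic tolerances, Gaussian mean shift can be run on arbitrary data in $N^{3/2+o(1)}$ operations, with a guaranteed error at every iteration and identical output on every run. The main tool is a family of sparse sketches that never underestimate. For products of these sketches, local optimality of the seed certifies the accuracy of the sum. The resulting factorizations have the optimal size exponent, so a faster deterministic algorithm would have to use a different representation of the kernel.
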